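# Exact Best Play for Imperfect Players: two ply of lookahead is easy, three is as hard as PSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Baum and Smith defined best play for imperfect players (BPIP), in which a move is valued by allowing for what both players will learn later in the game. They computed it under a "depth-free" approximation, which in effect removes all uncertainty after the first move. We determine the cost of dropping this approximation in the following model. The tree is given explicitly, its leaves are independent with finitely many values each, and the player on move sees the leaves within $h$ ply.

If $h\le2$, or if there is only one player, exact BPIP takes $O(hN\log N)$ arithmetic operations on an input of size $N$. For two players, unrestricted branching and any fixed $h\ge3$, it is PSPACE-complete, even with at most two values per leaf. On trees of depth at most $h+1+d$, for fixed $d\ge1$, it is complete for the $d$th level of the counting hierarchy. Hardness is under polynomial time Turing reductions and concerns the exactly best move.

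## 1 Introduction

A game program normally backs up one number from each node of its search tree. Baum and Smith [2] argued that this overlooks the searching still to be done. A player who reaches a node will know more about it than we know now, and will choose accordingly. They called the resulting valuation *best play for imperfect players*.

To compute it they assumed that the leaves are independent, and that what one learns about a leaf does not depend on how close one has come to it. It then suffices to back up one probability distribution per node. Their footnote 9 warns that without the second assumption, the distributions would have to be nested inside one another.

But a searcher has a horizon, and learns about near leaves before far ones. Is the nesting only a bookkeeping nuisance, which a better data structure would remove? There is some reason to hope so. The tree is written out in full, the game has only as many lines of play as leaves, and each random quantity affects one leaf. Or does the depth-free approximation hide a real obstacle?

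We settle this for players who see $h$ ply ahead. For $h=1$ one backs up a number, and for $h=2$ a distribution with few spikes. For $h=3$ one backs up a distribution of distributions, and already the problem is PSPACE-complete under Turing reductions.

The difficulty builds up one ply at a time. Trees of depth $h+1$ are the case solved in [2]. For $h\ge3$, each further ply of depth raises the problem by exactly one level of the counting hierarchy. The opponent is essential, since one-player trees are easy for every $h$.

The hardness proof must cope with the fact that a tree cannot use anything twice. We get around this by storing an exponentially long table in the fine structure of one node's distribution. Polynomially many siblings, with distributions shaped like combs, allow the parent to read an entry at an address given by coin flips. The parent's distribution then stores a new table, computed from the old one by counting.

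For fixed $h$ our hard trees have wide nodes, as they must (§8). The competing moves may differ by exponentially small fractions of the payoff range, and we make no claim that approximation is hard.

### 1.1 Relationship to Previous work

Palay [10] propagated independent distributions by multiplying cumulative distribution functions (CDFs). Baum [1] considered extra information that varies with depth, using scalar evaluations. Baum and Smith [2, §10] proved that their depth-free valuation becomes #P-hard on DAGs, where leaves are shared. In our trees nothing is shared.

Zero-sum games with perfect recall can be solved in time polynomial in the full extensive form [8]. Here that form lists every joint outcome of the leaves, and is exponentially large. Frank and Basin [4] proved NP-completeness, in the size of the move tree, for a model with hidden information and correlated payoffs.

PSPACE-hardness is known for games against nature [11], multistage stochastic programs with decision-dependent probabilities [3], and the stochastic Canadian traveler problem [5]. Those problems offer exponentially many courses of action. Ours offers one per leaf.

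The closest lookahead threshold we know is due to Pla et al. [12]. They show that planning in a Markov decision process is polynomial when transitions are seen one step ahead, and NP-hard when they are seen two steps ahead. In our setting the transitions are deterministic, the graph is a tree, and the one-player problem stays easy.

Two of our ingredients are familiar. The Circuit Lemma of §5 is the usual subset sum encoding [7]. The bottom level $d=1$ of our hierarchy is a form of the known hardness of computing the expected positive part of a weighted sum [6].

### 1.2 Outline of rest of the paper

§2 defines the model and §3 solves the easy cases. §4 states the hardness theorem and proves its upper bounds. §5 builds nodes which add, and §6 shows how to store and read a table. §7 assembles the reduction. §8 treats binary trees and win/loss leaves, and §9 concludes. Appendix A gives numerical examples.

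## 2 Players who see $h$ ply

We are given a tree whose interior nodes belong to Max or Min. In a two-player tree they alternate, and in a one-player tree all belong to Max. Nodes with a single child are allowed and are called forced moves.

Each leaf $L$ has a random payoff $x_L$ to Max. The payoffs are independent, and each is described by a list of *spikes*, that is, rational values with rational probabilities. Let $N$ be the number of nodes plus the number of spikes. We write $[\cdot]$ for an indicator and $t_+$ for $\max(t,0)$.

Fix $h\ge1$. The player on move sees the payoffs of all leaves at most $h$ ply below the current node. This includes everything the previous mover knew about the remaining subtree, so there is nothing to infer from the opponent's choices.

**Definition.** The *assessment* $Q_v$ is the expected result of moving to $v$, as judged at the parent of $v$. For a leaf, $Q_v=x_v$. For an interior node,

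$$Q_v=\mathbf E\Big[\operatorname*{opt}_{c\text{ child of }v}Q_c\ \Big|\ \text{leaves at most }h-1\text{ ply below }v\Big],\tag{1}$$

where opt is max or min according to the owner of $v$. Best play is to move to the child with the best assessment.

This is the BPIP of [2, §3.2], with the horizon as the model of extra information.

Suppose $v$ has height at most $h$. Then a player at $v$ sees everything below, and $Q_v$ is the conditional mean of the minimax value of $v$. This is the depth-free valuation, and multiplying CDFs computes it in polynomial time [2, §4].

We will use two consequences of (1).

* Applying an increasing affine map to all payoffs applies it to all assessments. The same holds for a decreasing affine map if Max and Min are also exchanged.
* Let $\Delta$ be the product of all denominators in the input. Each leaf is averaged out at no more than one node, its ancestor $h$ ply up. So by induction every value of every $Q_v$ is a multiple of $1/\Delta$. It also lies between the extreme payoffs, and hence has polynomial length.

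**Definition.** An instance of $\mathrm{BPIP}_h$ is a tree whose root is a Max node with two children. Leaves within $h$ ply of the root have already been seen, and so have one spike. The question is whether the first child has a strictly larger assessment than the second.

By making the second child a constant leaf and using binary search, an oracle for $\mathrm{BPIP}_h$ finds the first child's assessment exactly.

## 3 The easy cases: one index per spike

**Index Theorem.** Suppose that $h\le2$, or that there is only one player. If an interior node $v$ has no leaf within $h-1$ ply below it, then $Q_v$ is a constant. Otherwise

$$Q_v=\operatorname*{opt}_L\ \phi_{v,L}(x_L),\tag{2}$$

where $L$ ranges over those leaves and opt is the operation of $v$. All the constants and tables $\phi_{v,L}$ can be found with $O(hN\log N)$ arithmetic operations and comparisons, on rationals of polynomial length.

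**Proof.** We work up the tree. At $v$ we write

$$\operatorname*{opt}_cQ_c=\operatorname{opt}(S,Z).$$

Here $S$ is to have the form (2), with one term for each leaf within $h-1$ ply. The variable $Z$ is to depend only on leaves exactly $h$ ply below $v$. Either may be absent. Such a split exists in each case.

* If $h=1$, put everything in $Z$.
* If $h=2$, put the leaf children in $S$ and the assessments of the interior children in $Z$.
* If there is one player, then by induction $\max_cQ_c$ is a maximum of constants and single-leaf terms. Put the terms of leaves within $h-1$ ply in $S$, and the rest in $Z$.

If $S$ is absent, then $Q_v=\mathbf EZ$. Otherwise independence gives $Q_v=\psi(S)$, where $\psi(s)=\mathbf E\operatorname{opt}(s,Z)$. Since $\psi$ is nondecreasing, it commutes with opt. Applying it to each term of $S$ gives (2).

Let $s_v$ count the children of $v$ and the spikes within $h$ ply below it. The distribution of $Z$ comes from multiplying CDFs, in two rounds when $h=2$. This costs $O(s_v\log N)$ if we sort the spikes and keep each product in a balanced binary tree. Running sums then evaluate $\psi$ at all the required points within the same bound. Finally $\sum_vs_v=O(hN)$, and the denominator argument of §2 applies to the tables as well. QED.

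## 4 How hard are the other cases?

The counting hierarchy is defined by $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{d+1}\mathrm P=\mathrm{PP}^{\mathrm C_d\mathrm P}$.

**Hardness Theorem.** Fix $h\ge3$. For two-player trees, $\mathrm{BPIP}_h$ is PSPACE-complete. For each fixed $d\ge1$, its restriction to trees of depth at most $h+1+d$ is $\mathrm C_d\mathrm P$-complete. Hardness is under polynomial time Turing reductions, and holds with at most two spikes per leaf.

**Proof of the upper bounds.** Depth-first evaluation of (1) uses polynomial space.

For the hierarchy, add an integer to all payoffs to make them nonnegative. We show by induction on $j$ that assessments of nodes of height at most $h+j$ can be computed in polynomial time with a $\mathrm C_j\mathrm P$ oracle. The case $j=0$ was noted in §2.

For $j\ge1$, equation (1) writes $\Delta^2Q_v$ as a sum of exponentially many nonnegative integers. Each is computable in polynomial time with a $\mathrm C_{j-1}\mathrm P$ oracle, so the sum is a $\#\mathrm P^{\mathrm C_{j-1}\mathrm P}$ function. Such a function can be computed with a $\mathrm C_j\mathrm P$ oracle, and comparing two of them is in $\mathrm C_j\mathrm P$. The children of the root have height at most $h+d$, so we take $j=d$. QED.

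The lower bounds occupy us through §7. It is enough to treat $h=3$. Indeed, inserting $h-3$ forced moves above every leaf makes $h$ ply players see just what 3 ply players saw before, and adds $h-3$ to the depth.

We reduce from the evaluation of *counting formulas*

$$(\text{for at least }t_d\text{ strings }z_d)\cdots(\text{for at least }t_1\text{ strings }z_1)\quad\Phi(z_d,\dots,z_1).$$

Here $\Phi$ is a Boolean circuit, $z_i\in\{0,1\}^k$ with $k\ge1$, and $0\le t_i\le2^k$. For fixed $d$ this problem is $\mathrm C_d\mathrm P$-complete [14, 15]. When $d$ is part of the input it includes quantified Boolean formulas, and so is PSPACE-hard [13].

It is convenient to give $\Phi$ two extra input bits, which it ignores. Put $g_0=\Phi$ and

$$g_{i+1}(x)=\#\{z\in\{0,1\}^k:\ g_i(x,z)<\theta_i\}.\tag{3}$$

Take $\theta_0=1$. For $i\ge1$, take $\theta_i=2^k-t_i+1$ if $i$ is odd, and $\theta_i=t_i$ if $i$ is even.

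For odd $i$, the function $g_i$ counts the strings $z_i$ which falsify the statement following their quantifier. For even $i>0$, it counts those which satisfy it. So $g_d(00)$ decides the formula. Every $g_i$ has at least two input bits and takes values in $\{0,\dots,2^k\}$.

## 5 Three ply players can add

From now on $h=3$. A *coin* is a 0-1 random variable with rational bias, and different coins are independent.

**Sum Lemma.** Given coins $e,u_1,\dots,u_s$ and rationals $C,D,w_1,\dots,w_s$, we can build in polynomial time a Max node of height at most 3 with assessment

$$C+De+\sum_jw_ju_j.$$

Each leaf has at most two spikes. The term $De$ comes from the node's only leaf child, and the terms $w_ju_j$ come from leaves two ply down. We call $e$ the *switch*. If $D=0$, the leaf child is constant.

**Proof.** Give the node a leaf child $y_0$ and $s$ Min children. The $j$th Min child has a leaf $y_j$, and a forced move leading to a leaf $z_j$.

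We will arrange that always $y_0<y_1<\dots<y_s$. Let each $z_j$ be equally likely to lie above all these values or below them all. A player at the node sees every leaf, and obtains $y_J$, where $J$ is the last index with $z_J$ high, or 0 if there is none. The parent does not see the $z_j$. So the assessment is $\sum_j\Pr(J=j)\,y_j$.

Put $y_0=De/\Pr(J=0)$ and $y_j=jA+w_ju_j/\Pr(J=j)$, with $A$ large enough to give the required order. Then translate all payoffs to make the constant term $C$. QED.

A weighted sum can run a circuit, provided that we ignore outcomes which land far away.

**Circuit Lemma.** Suppose we are given a circuit with input strings $b,r$, an accept bit, and further output bits. Let $\pi$ be a rational affine function of the output bits, and let $R>0$ be rational. In polynomial time we can construct an affine function $\Lambda(b,r,w)$, involving further bits $w$, such that:

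1. Every accepted $(b,r)$ has exactly one *good* $w$, and for it $\Lambda$ equals $\pi$ of the circuit's output.
2. All other triples $(b,r,w)$ have $|\Lambda|>R$.
3. Every bit of $b$ has a positive coefficient.

The length of $w$ is linear in the size of the circuit, and does not depend on $\pi$ or $R$.

**Proof.** Use NAND gates. The string $w$ contains a copy $b_i'$ of each $b_i$, which the gates read in its place. It also contains an output bit $o$ and a slack bit $s$ for each gate.

Impose the equations $b_i-b_i'=0$. For a gate with inputs $u,v$, impose $u+v+2o-s-2=0$, which forces the correct $o$ and a unique $s$. Finally require the accept bit minus 1 to be 0.

The left sides $E_1,E_2,\dots$ are integers in $[-3,3]$. Hence $\sum_j4^jE_j$ vanishes only if they all do, since the first nonzero one is not divisible by 4. Let

$$\Lambda=B\sum_j4^jE_j+\pi,$$

with $\pi$ evaluated on the claimed output bits and $B>R+\max|\pi|$. Call $w$ good if all the equations hold. QED.

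## 6 Storing a table in a distribution. The "comb" trick.

### 6.1 Reading one entry

Fix $n\ge2$. For $0\le i<n$, let the $U_i$ be independent and uniform on $\{0,\dots,4^{n-1-i}-1\}$. The $i$th *comb* is

$$\xi_i=4^{i+1}U_i+4^i.$$

It is an affine function of fair coins. An address $b\in\{0,1\}^n$ shifts the combs, and we put

$$M_b=\min_i\,(\xi_i+4^ib_i).$$

This is an integer in $[0,4^n)$. For any integer $m$ in that range, write $m_0,m_1,\dots$ for its base 4 digits, least significant first. For $x\in\{0,1\}^n$ define

$$\Gamma_n(m,x)=[m_0=x_0+1]\prod_{i=1}^{n-1}\big([m_i=x_i]-[m_i=x_i+1]\big).$$

Its values are $-1$, $0$ and $1$. Let $\lambda_n=2^{-n(n-1)}$.

**Comb Lemma.** For all $b$ and $x$,

$$\mathbf E\,\Gamma_n(M_b,x)=\lambda_n[x=b].\tag{4}$$

Also, the moments $\mu_1(b)=\mathbf EM_b$ and $\mu_2(b)=\mathbf EM_b^2$ are integer multiples of $\lambda_n$, computable in time polynomial in $n$.

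**Proof.** Let $u$ be an integer in $[0,4^n)$. The shifted comb $\xi_i+4^ib_i$ exceeds $u$ in exactly two cases: $U_i>\lfloor u/4^{i+1}\rfloor$, or these are equal and $u_i\le b_i$. Hence

$$\Pr(M_b>u)=\lambda_n\prod_{i=0}^{n-1}\Big(4^{n-1-i}-1-\lfloor u/4^{i+1}\rfloor+[u_i\le b_i]\Big).\tag{5}$$

Put $a(u,x)=\prod_{i=0}^{n-1}([u_i=x_i]-[u_i=x_i+1])$. Its sum over the four choices of the lowest digit is zero, and it follows that $\Gamma_n(m,x)=\sum_{u<m}a(u,x)$. Therefore

$$\mathbf E\,\Gamma_n(M_b,x)=\sum_ua(u,x)\Pr(M_b>u).$$

Sum over the digit $u_0$ first. Only the factor $i=0$ of (5) involves it. The part of that factor which depends on higher digits cancels, leaving

$$[x_0\le b_0]-[x_0+1\le b_0]=[x_0=b_0].$$

Now only the factor $i=1$ involves $u_1$. Continuing in this way proves (4).

The two moments are $\sum_uP_0(u)\Pr(M_b>u)$, with $P_0(t)=1$ and $P_0(t)=2t+1$ respectively. Summing digits in the same order shows that each equals $\lambda_nP_n(0)$, where

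$$P_{i+1}(t)=\sum_{c=0}^3P_i(4t+c)\,\big(4^{n-1-i}-1-t+[c\le b_i]\big).$$

These are integer polynomials of degree at most $n+1$, and each step lengthens their coefficients by $O(n)$ bits. QED.

**Definition.** A random variable $Y$ *stores* a function $g$ on $\{0,1\}^n$, with *gain* $\gamma>0$, if for some polynomial $q(m)=q_0+q_1m+q_2m^2$,

$$\mathbf E\min(Y,m)=q(m)-\gamma\sum_x\Gamma_n(m,x)\,g(x)\qquad(m=0,1,\dots,4^n-1).\tag{6}$$

If $Y$ is independent of the combs, (4) and (6) give

$$\mathbf E\min(Y,M_b)=q_0+q_1\mu_1(b)+q_2\mu_2(b)-\gamma\lambda_n\,g(b).\tag{7}$$

Thus one minimum and one expectation retrieve the entry $g(b)$. It arrives on top of a background which is easy to compute once the three coefficients of $q$ are known.

### 6.2 Writing the next table

Let $g(x,z)$ take values in $\{0,\dots,2^k\}$, where $x\in\{0,1\}^n$ and $z\in\{0,1\}^k$. Let $\theta$ be an integer in $[0,2^k+1]$. Put

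$$\epsilon=2^{-k-2},\qquad(c_1,c_2,c_3,c_4)=(\theta,\theta-1,0,-1),\qquad(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(1,-1,-1,1).$$

**Counting Lemma.** Let $Y$ be a function of $K$ fair coins. Suppose that its outcomes in the interval $(-1,4^n)$ are exactly the following. For each $x$, $z$, $j$ and each integer $0\le X<4^n$, there are $1+\sigma_j\Gamma_n(X,x)$ outcomes with

$$Y=X+\epsilon\,(g(x,z)-c_j).\tag{8}$$

Then $Y$ stores $g'(x)=\#\{z:g(x,z)<\theta\}$, with gain $2^{-K}\epsilon$.

**Proof.** Outcomes with $Y\le-1$ contribute a constant to $\mathbf E\min(Y,m)$. Those with $Y\ge4^n$ contribute a multiple of $m$. For an outcome (8) we have $\epsilon|g-c_j|<1$, and so

$$\min(Y,m)=\min(X,m)+\epsilon(g-c_j)[X<m]-\epsilon(c_j-g)_+[X=m].\tag{9}$$

Split the multiplicity into its two terms. The term 1 sums (9) over all $X$. This gives a polynomial in $m$ of degree at most 2, because $\sum_X\min(X,m)$ is quadratic, $\sum_X[X<m]=m$, and $\sum_X[X=m]=1$.

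For the term $\sigma_j\Gamma_n(X,x)$, sum over $j$ first. Since $g$ is a nonnegative integer,

$$\sum_j\sigma_j=0,\qquad\sum_j\sigma_jc_j=0,\qquad\sum_j\sigma_j(c_j-g)_+=[g<\theta].$$

What remains is $-\epsilon\,\Gamma_n(X,x)[X=m][g(x,z)<\theta]$. Summing over $X,x,z$ and multiplying by $2^{-K}$ gives (6) for $g'$. QED.

## 7 Putting it all together: reduction and size analysis

We build trees $T_1,\dots,T_d$. The tree $T_i$ has height at most $i+2$, and its root is a Max node with no random leaf child. Its assessment $Y_i$ satisfies the hypothesis of the Counting Lemma for $g_{i-1}$ and $\theta_{i-1}$. By (3) it therefore stores $g_i$, with a known gain.

Every round uses a circuit with inputs $b=(x,z)$ and $r=(X,j,\tau)$, where $\tau$ is one bit. The circuit accepts when

$$\tau<1+\sigma_j\Gamma_n(X,x).$$

This produces the multiplicities in the Counting Lemma. Its outputs include $X$ and $c_j+1$ in binary.

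For $T_1$, let the circuit also output $g_0(x,z)$. Apply the Circuit Lemma with $\pi=X+\epsilon(g_0-c_j)$ and $R=4^n$. Regard all the bits of $b,r,w$ as fair coins, and realize $\Lambda$ by the Sum Lemma with $D=0$. This is the required tree.

Now suppose $T_i$ has been built, and that $Y_i$ stores $g_i$ with gain $\gamma$.

**Step 1. Calibrate.** For an integer $m$, form a Min node whose children are $T_i$ and a constant leaf $m$. No random leaf lies within two ply of it, so its assessment is the number $\mathbf E\min(Y_i,m)$. The oracle finds this number, using trees of depth at most $i+4$.

The function $\Gamma(m,\cdot)$ vanishes for $m=0,3,4$, so these three values determine the polynomial $q$ in (6). If $i=d$, we finish by reading the answer from

$$\mathbf E\min(Y_d,1)=q(1)-\gamma\,g_d(00).$$

Otherwise let $n+k$ be the number of input bits of $g_i$, and continue.

**Step 2. Choose an affine function.** We use the combs for addresses $b$ of length $n+k$. Write $\lambda=\lambda_{n+k}$ and $\kappa=\epsilon/(\gamma\lambda)$. Let the circuit also output the integers $\mu_1(b)/\lambda$ and $\mu_2(b)/\lambda$. Apply the Circuit Lemma with

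$$\pi=-q_1\mu_1(b)-q_2\mu_2(b)-(X-\epsilon c_j)/\kappa.$$

We aim for the assessment

$$Y_{i+1}=\epsilon\,g_i(b)-\kappa\big(q_1\mu_1(b)+q_2\mu_2(b)+\Lambda(b,r,w)\big),\tag{10}$$

where the bits of $b,r,w$ are fair coins. For good $w$, this is exactly (8). For all other triples $|Y_{i+1}|>4^n$, provided we take

$$R=(4^n+1)/\kappa+(|q_1|+|q_2|)\,16^{n+k}.$$

So (10) satisfies the hypothesis of the Counting Lemma. It remains to realize it with one more ply.

**Step 3. Add a ply.** List the bits of $b,r,w$ as $e_1,\dots,e_K$, and let $\ell_a$ be the coefficient of $e_a$ in $\Lambda$.

* If $e_a$ is the address bit $b_s$, put $\eta_a=\xi_s$, $D_a=4^s$ and $\rho_a=\ell_a/4^s$.
* Otherwise put $\eta_a=4^{n+k}+|\ell_a|$, $D_a=\ell_a$ and $\rho_a=1$.

In both cases $\rho_a>0$ and $\rho_aD_a=\ell_a$. Let $\beta_a$ be a new coin with

$$\Pr(\beta_a=1)=\frac{\rho_a}{1+\rho_1+\dots+\rho_a}.$$

Put $p=1/(1+\rho_1+\dots+\rho_K)$. By telescoping, all the $\beta_a$ vanish with probability $p$, and $a$ is the last index with $\beta_a=1$ with probability $p\rho_a$.

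Choose $H$ greater than twice every possible value of $|Y_i|$ and of $|\eta_a+D_ae_a|$. By the Sum Lemma, build a Max node $A_a$ with switch $e_a$ and assessment

$$\eta_a+D_ae_a-aH\beta_a.$$

Let $P$ be a Min node with children $T_i,A_1,\dots,A_K$. The only random leaves within two ply of $P$ are the switches. So $Q_P$ is the minimum of the children's assessments, averaged over everything except the $e_a$.

If all the $\beta_a$ vanish, that minimum is $\min(Y_i,M_b)$. Otherwise it is attained by the last $A_a$ with $\beta_a=1$. Hence

$$\begin{aligned}Q_P&=p\,\mathbf E\min(Y_i,M_b)+p\sum_a\rho_a\big(\mathbf E\eta_a+D_ae_a-aH\big)\\&=C+p\,\big(\mathbf E\min(Y_i,M_b)+\Lambda(b,r,w)\big),\end{aligned}$$

where $C=p\big(\sum_a\rho_a(\mathbf E\eta_a-aH)-\Lambda(0,0,0)\big)$.

**Step 4. Rescale.** Apply the decreasing map

$$t\ \mapsto\ -\kappa\big((t-C)/p-q_0\big)$$

to all payoffs below $P$, and exchange Max and Min. By (7), the assessment becomes (10). The root is now a Max node with no leaf children, of height at most $i+3$. This is $T_{i+1}$.

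**Size analysis.** Since $d$ may be large, we must check that the sizes do not compound from round to round. Call a quantity *short* if its length is bounded by a polynomial in the size of the counting formula, independently of the round.

The circuits do not depend on earlier rounds, because multiplication by $q_1$ and $q_2$ is left to $\pi$. So $K$ is polynomially bounded, and $\gamma$, $\lambda$ and $\kappa$ are short.

For $m=3,4$, the difference $\min(Y_i,m)-\min(Y_i,0)$ is always a multiple of $\epsilon$ in $[0,4]$. Thus $q(3)-q(0)$ and $q(4)-q(0)$ are multiples of $\gamma$ in $[0,4]$, and so $q_1$ and $q_2$ are short.

It follows that $R$, the coefficients of $\Lambda$, and the biases of the $\beta_a$ are short. By (10), the values of $Y_{i+1}$ have a short computable bound and a short common denominator. The same is plainly true of $Y_1$. Therefore $H$, $C$ and $q_0=\mathbf E\min(Y_i,0)$ are short in every round.

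Each round thus adds polynomially many nodes with short payoffs, and applies one affine map with short coefficients to the tree. Such a map adds only polynomially many bits to the larger of a payoff's numerator and denominator. So the whole reduction runs in polynomial time.

Every oracle call is on an alternating tree of depth at most $d+4$, with at most two spikes per leaf. This proves the Hardness Theorem. QED.

## 8 What if the tree is binary, or the leaves are wins and losses?

With branching factor at most $b$, the right side of (1) involves at most $b^h$ leaves. So for fixed $b$ and $h$, all assessments can be tabulated in polynomial time. These tables can be doubly exponential in $h$, however, and a logarithmic horizon restores the hardness.

**Corollary.** Two-player BPIP remains PSPACE-complete under polynomial time Turing reductions in each of the following cases.

1. Every node has at most two children, and $h=O(\log N)$ is part of the input.
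2. Every payoff is 0 or 1, branching is unrestricted, and $h\ge5$ is fixed.

**Proof.** Membership follows as in §4. For hardness, start from a tree with $h=3$ and at most two spikes per leaf.

For (1), take the least odd $\ell$ with $2^{(\ell+1)/2}\ge N$. Stretch each move over $\ell$ ply, in which the mover makes binary choices and the opponent makes forced moves. At the root, let the first choice separate the two moves. Take $h=3\ell$. All leaves lie at depths divisible by $\ell$, so no new leaf comes into view during a stretched move. The assessments of the original moves are therefore unchanged.

For (2), it suffices to treat $h=5$. Rescale the payoffs into $[0,1]$. Replace a leaf with possible values $s\le t$ by

$$\max(s,\min(t,e))\quad\text{or}\quad\min(t,\max(s,e)),$$

according to whose turn it is. Here $e$ is a 0-1 leaf with the appropriate bias, taken constant if the old leaf was. It lies two ply deeper than the old leaf, so it comes into view at the same moment.

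Represent each constant $s$ or $t$ by five forced moves, ending in a leaf which equals 1 with that probability. This leaf is not seen until after the last choice, so it contributes only its mean. QED.

## 9 Conclusion: What the depth-free approximation buys

Independence and a tree structure are enough to compute exact BPIP when the players see two ply, or when there is no opponent. They are not enough for two players who see three ply in a wide tree, unless P = PSPACE. There the depth-free approximation of Baum and Smith replaces a PSPACE-complete problem by one which multiplying CDFs solves.

Our hard instances depend on very fine distinctions. At any fixed depth, nested sampling in the manner of [9] estimates the assessments in polynomial time, to within an inverse polynomial fraction of the payoff range.

We leave two questions open. Can the calibration in Step 1 be removed, so as to give many-one reductions? And for win/loss leaves, does PSPACE-hardness begin at three, four or five ply?

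## References

[1] E.B. Baum: On optimal game tree propagation for imperfect players, Proc. Tenth National Conference on Artificial Intelligence, 1992.

[2] E.B. Baum and W.D. Smith: Best Play for Imperfect Players and Game Tree Search; part I - theory, NEC Research Institute, 1995.

[3] M. Dyer and L. Stougie: Computational complexity of stochastic programming problems, Mathematical Programming 106 (2006) 423-432.

[4] I. Frank and D. Basin: A theoretical and empirical investigation of search in imperfect information games, Theoretical Computer Science 252 (2001) 217-256.

[5] D. Fried, S.E. Shimony, A. Benbassat, C. Wenner: Complexity of Canadian traveler problem variants, Theoretical Computer Science 487 (2013) 1-16.

[6] G.A. Hanasusanto, D. Kuhn, W. Wiesemann: A comment on "Computational complexity of stochastic programming problems," Mathematical Programming 159 (2016) 557-569.

[7] R.M. Karp: Reducibility among combinatorial problems, in Complexity of Computer Computations, Plenum 1972, 85-103.

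[8] D. Koller and N. Megiddo: The complexity of two-person zero-sum games in extensive form, Games and Economic Behavior 4 (1992) 528-552.

[9] M. Kearns, Y. Mansour, A.Y. Ng: A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49 (2002) 193-208.

[10] A.J. Palay: Searching with probabilities, Pitman 1985.

[11] C.H. Papadimitriou: Games against nature, J. Computer and System Sciences 31 (1985) 288-301.

[12] C. Pla, H. Richard, M. Abeille, N. Merlis, V. Perchet: On the hardness of reinforcement learning with transition look-ahead, arXiv preprint, 2025.

[13] L.J. Stockmeyer and A.R. Meyer: Word problems requiring exponential time, Proc. 5th ACM Symposium on Theory of Computing (1973) 1-9.

[14] J. Torán: Complexity classes defined by counting quantifiers, J. ACM 38,3 (1991) 753-774.

[15] K.W. Wagner: The complexity of combinatorial problems with succinct input representation, Acta Informatica 23 (1986) 325-356.

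## Appendix A: Numerical examples

**The horizon changes the move.** Max chooses between a sure 0.3 and a Min node $v$. At $v$, Min chooses between a sure 0.4 and a forced move leading to a fair 0-1 leaf.

The depth-free valuation of $v$ is $\frac12(0+0.4)=0.2$, which is correct for $h=2$. For $h=1$, Min must choose before seeing the leaf, and $Q_v=\min(0.4,0.5)=0.4$. So Max should enter $v$ when $h=1$ and avoid it when $h=2$.

**Addition.** In the Sum Lemma, take $y_0\in\{0,4\}$, $y_1\in\{8,16\}$ and $y_2\in\{20,28\}$. The assessment is

$$\tfrac14y_0+\tfrac14y_1+\tfrac12y_2=12+e+2u_1+4u_2.$$

Six visible spikes give eight values. In the cases covered by the Index Theorem they could give at most six.

**Combs.** For $n=2$ we have $M_b=\min(4U_0+1+b_0,\ 4+4b_1)$, with $U_0$ uniform on $\{0,1,2,3\}$. Subscripts in the middle column are probabilities.

| $(b_0,b_1)$ | Distribution of $M_b$ | Nonzero values of $\Gamma_2(\cdot,b)$ |
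|---|---|---|
| $(0,0)$ | $1_{1/4}\ \ 4_{3/4}$ | $+1$ at 1, $-1$ at 5 |
| $(1,0)$ | $2_{1/4}\ \ 4_{3/4}$ | $+1$ at 2, $-1$ at 6 |
| $(0,1)$ | $1_{1/4}\ \ 5_{1/4}\ \ 8_{1/2}$ | $+1$ at 5, $-1$ at 9 |
| $(1,1)$ | $2_{1/4}\ \ 6_{1/4}\ \ 8_{1/2}$ | $+1$ at 6, $-1$ at 10 |

Each function in the last column has mean $\lambda_2=1/4$ under the distribution in its own row, and mean 0 under the other three, as (4) requires.
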